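# Dimension-Free Uniform Approximation Capabilities of Sum-of-Product and Sigma-Pi-Sigma Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when sum-of-product (**SOPNN**) and sigma-pi-sigma (**SPSNN**) neural networks can approximate functions uniformly with a number of product units that does not depend on the number of inputs. A necessary condition is that the error $\sigma_r$ of rank $r$ approximation, across every division of the inputs into two groups, tends to zero. It is proved that the functions of bounded total oscillation with $\sigma_r\le\omega(r)$ admit such an approximation if and only if $\sum_r\omega(r)/r<\infty$. For equicontinuous families the necessary condition is itself sufficient. In the Lipschitz case, $\exp(r\varepsilon^{-C})$ product units turn an error $\sigma_r\le\varepsilon$ into a network error $C\varepsilon\log(1/\varepsilon)$, and the exponential dependence on $r$ is optimal.

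## 1 Introduction

Sums and products of univariate functions are a classical means of approximating functions of many variables. They underlie the **SOPNN** of [14] and the **SPSNN** of [12]. Long, Wu and Nan [15] determined the activation functions for which these networks are dense in the continuous functions, and rates for sums of products in a fixed dimension are studied in [3]. Such results do not say which targets can be approximated by few products when the number of inputs is large. This question, raised for separated representations in [6], is our subject.

Fix a non-polynomial activation function $g\in C(\mathbb R)$. The outputs of the two networks are

$$\sum_{m=1}^{M}\prod_{n=1}^{N}f_{mn}(x_n)\qquad\text{and}\qquad\sum_{m=1}^{M}\prod_{j=1}^{J_m}\sum_{n=1}^{N}f_{mjn}(x_n),\tag{1}$$

where each univariate function is a finite sum $\sum_kc_kg(a_kx_n+\theta_k)$. All functions are real, and $\|\cdot\|$ is the uniform norm on $[0,1]^N$. Let $E_M(f)$ be the distance from $f$ to the outputs of the first kind. Let $E^*_M(f)$ be the distance to those of the second kind with all $J_m\le M$. The weights and the lengths of the univariate sums are unrestricted. A family $\mathcal F$ of functions, in which $N$ may vary, is *dimension-free* for **SOPNN** if $\sup_{f\in\mathcal F}E_M(f)\to0$ as $M\to\infty$. For **SPSNN** we use $E_M^*$ instead.

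A *cut* is a set $A\subseteq\{1,\dots,N\}$. A function has *rank* at most $r$ across $A$ if it has the form $\sum_{i=1}^rp_i(x_A)q_i(x_{A^c})$. Put

$$\sigma_r(f)=\max_A\ \inf\{\|f-F\| : F\text{ has rank at most }r\text{ across }A\}.$$

Across every cut, the outputs (1) have ranks at most $M$ and $M2^M$, respectively. Hence

$$\sigma_M(f)\le E_M(f),\qquad \sigma_{M2^M}(f)\le E^*_M(f).\tag{2}$$

We ask whether this obstruction, which concerns only matrices, is the only one.

Several partial converses are known. Low ranks across cuts yield a tensor train [17], but expanding it gives $r^{N-1}$ products. The relations between exact ranks in [10] also depend on $N$. Results independent of $N$ are available in Hilbert space: [1,5,8] for approximation by a single product, and [21] for the totality of product vectors. In the uniform norm, the closest result we know is the theorem of Kalton and Roberts [9] that a nearly additive set function is close to an additive one. A reduction to linear statistics, similar in spirit to ours, is proved for streaming algorithms in [13].

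Some regularity is indispensable for a converse (Remark 2). We consider two classes of continuous functions with $\|f\|\le1$. In both, $N$ is arbitrary, and the numbers $w_n\ge0$ may depend on $f$ subject to $\sum_nw_n\le1$. The class $\mathcal B$ of functions of *bounded total oscillation* is defined by

$$|f(x)-f(y)|\le\sum_{n:\,x_n\ne y_n}w_n .\tag{3}$$

For a concave nondecreasing $\rho$ with $\rho(0)=\rho(0+)=0$, the *equicontinuous* class $\mathcal L_\rho$ is defined by

$$|f(x)-f(y)|\le\rho\Big(\sum_nw_n|x_n-y_n|\Big).\tag{4}$$

With $\rho(t)=\sqrt t$, it contains the functions that are 1-Lipschitz for the Euclidean metric scaled to give the cube diameter one. Hilbert space results do not address these classes. When $w_n=1/N$ and $N$ is large, their members are nearly constant in mean square, yet uniform approximation can require exponentially many products (Theorem 3).

For $\mathcal B$ we find the exact decay of $\sigma_r$ that guarantees dimension-free approximation. For $\mathcal L_\rho$ we characterize the dimension-free families completely. The proofs borrow Beck's pigeonhole method of partial colouring [4] and Maurey's sampling argument (see [2]). The counterexample in Theorem 1 adapts the near additivity of entropy, used by Ribe [18], and is motivated by the failure of local convexity in [19]. Counting was used in [7] to show the limits of cut arguments in communication complexity.

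Section 2 treats $\mathcal B$, and Section 3 treats $\mathcal L_\rho$. Section 4 collects the conclusions.

## 2 Approximation Capability for Functions of Bounded Total Oscillation

**Lemma 1.** ([11]) *If $g\in C(\mathbb R)$ is not a polynomial, the functions $g(at+\theta)$ span a dense subspace of $C[0,1]$.*

Thus the univariate functions in (1) may be taken to be arbitrary continuous functions without changing $E_M$ or $E^*_M$.

**Lemma 2.** ([16]) *Let $Y$ be a function of independent random variables that changes by at most $c_i$ when the $i$-th variable is changed. Then $\Pr(|Y-\mathbb EY|>u)\le2\exp(-2u^2/\sum_ic_i^2)$.*

**Lemma 3.** ([20]) *For every $R$ there is a $k$ with the following property. Given any finitely supported distribution on $\mathbb R^R$, a sample of $k$ independent points meets all closed half-spaces of measure at least $1/2$, with probability at least $0.99$.*

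We extend $f$ to a convex set. Fix a finite grid $X\subset[0,1]$ containing $0$ and $1$. No bound in Lemmas 4–6 depends on $X$. Let $\mathcal P$ be the set of tuples $\mu=(\mu_1,\dots,\mu_N)$ of probability vectors on $X$, with convex combinations taken coordinatewise. Let $f(\mu)$ be the mean of $f$ when the $x_n$ are drawn independently from the $\mu_n$. It is affine in each $\mu_n$ separately. For $f\in\mathcal B$, coupling the coordinates gives

$$|f(\mu)-f(\nu)|\le\|\mu-\nu\|_w:=\tfrac12\sum_nw_n\|\mu_n-\nu_n\|_1\le1.\tag{5}$$

For $x\in[0,1]^N$, define $\hat x\in\mathcal P$ by letting $\hat x_n$ be the distribution with mean $x_n$ on the grid points adjacent to $x_n$. By uniform continuity, $\sup_x|f(\hat x)-f(x)|$ is as small as we wish if $X$ is fine enough. For a cut $A$, write

$$d_A(\mu,\mu')=\sup_{\nu\in\mathcal P}|f(\mu_A,\nu_{A^c})-f(\mu'_A,\nu_{A^c})|.$$

Lipschitz constants on $\mathbb R^J$ refer to the maximum norm.

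**Lemma 4.** *Let $\ell:\mathcal P\to[-1,1]^J$ be affine.*

*(a) Suppose that $\|f\|\le1$, and that $|f(\mu)-f(\nu)|\le\Delta$ whenever $\|\ell(\mu)-\ell(\nu)\|_\infty<\eta$. Then $|f-\Phi\circ\ell|\le\Delta$ on $\mathcal P$ for some $(2/\eta)$-Lipschitz function $\Phi:\mathbb R^J\to[-1,1]$.*

*(b) If $\Phi$ is $B$-Lipschitz, $F(x)=\Phi(\ell(\hat x))$, $D\in\mathbb N$ and $M=(D+1)^J$, then $E_M(F)$ and $E_M^*(F)$ are at most $BJ/\sqrt D$.*

*Proof.* For (a), take $\Phi(y)=\min\{1,\ \inf_\nu[f(\nu)+(2/\eta)\|y-\ell(\nu)\|_\infty]\}$.

For (b), replace $\Phi$ by its Bernstein polynomial on $[-1,1]^J$ of degree $D$ in each variable. The error is at most $BJ/\sqrt D$. Each $\ell_j(\hat x)$ is a sum of continuous univariate functions, so we obtain an **SPSNN** with $M$ products of at most $JD\le M$ factors. Next replace $\ell_j$ by $(e^{\theta\ell_j}-1)/\theta$, which tends uniformly to $\ell_j$ as $\theta\to0$. The polynomial becomes a linear combination of the $M$ functions $\exp(\theta\sum_j\beta_j\ell_j(\hat x))$ with $\beta\in\{0,\dots,D\}^J$. Each of these is a product of univariate functions. □

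**Lemma 5.** *Let $\|f\|\le1$, $0<\varepsilon\le1$ and $\sigma_r(f)\le\varepsilon$. Put $K_0=(5/\varepsilon)^r$.*

*(a) For every cut $A$, the set $\mathcal P$ can be coloured with at most $K_0$ colours so that $d_A(\mu,\mu')\le4\varepsilon$ for equally coloured $\mu,\mu'$.*

*(b) Suppose also that changing $x_n$ changes $f$ by at most $Lw_n$, where $\sum_nw_n\le1$. Let $t\in[0,1]$, $h=2L^2\varepsilon^{-2}\ln K_0$ and $H=\{n:w_n>1/h\}$, so that $|H|\le h$. Then $\mathcal P$ can be coloured with at most $K_0$ colours so that, for equally coloured $\mu,\mu'$ and all $\nu$,*

$$|f(t\mu+(1-t)\nu)-f(t\mu'+(1-t)\nu)|\le12\varepsilon+\sum_{n\in H}d_{\{n\}}(\mu,\mu').\tag{6}$$

*Proof.* (a) On the finite set $X^N$ there is an $F$ of rank at most $r$ across $A$ with $|f-F|\le\varepsilon$. The functions $F(\mu_A,\cdot)$ lie in the ball of radius $2$ of a space of dimension at most $r$, equipped with the maximum norm. This ball has an $\varepsilon$-net of at most $(1+4/\varepsilon)^r$ points. Colour $\mu$ by a nearest point of the net.

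(b) Let $A$ contain each $n\notin H$ independently with probability $t$, and no $n\in H$. Since $\sum_{n\notin H}w_n^2\le1/h$, Lemma 2 gives, for fixed $\mu,\lambda\in\mathcal P$,

$$\Pr\big(|f(\mu_A,\lambda_{A^c})-\mathbb Ef(\mu_A,\lambda_{A^c})|>\varepsilon\big)\le2K_0^{-4}.\tag{7}$$

Consider the pseudometric

$$d(\mu,\mu')=\sup_\lambda|\mathbb Ef(\mu_A,\lambda_{A^c})-\mathbb Ef(\mu'_A,\lambda_{A^c})|.$$

Suppose that $\lfloor K_0\rfloor+1$ points have mutual distances greater than $6\varepsilon$, and choose a witness $\lambda$ for each pair. Because $2(K_0+1)^2K_0^{-4}<1$, some $A$ avoids all the corresponding events (7). For this $A$, the points have mutual $d_A$-distances greater than $4\varepsilon$, contrary to (a). A maximal separated set therefore divides $\mathcal P$ into at most $K_0$ classes of $d$-diameter at most $12\varepsilon$.

Now let $\lambda$ equal $\nu$ outside $H$ and $t\mu+(1-t)\nu$ on $H$. The bound $d(\mu,\mu')\le12\varepsilon$ allows us to replace $t\mu+(1-t)\nu$ by $t\mu'+(1-t)\nu$ outside $H$, at a cost of $12\varepsilon$. Replacing the coordinates in $H$ one at a time gives (6). □

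The next lemma is the main step. It shortens a convex combination while almost preserving the value of the nonlinear function $f$.

**Lemma 6.** *There is an absolute constant $k_0$ such that the following holds for $f\in\mathcal B$. If $\mu$ is a convex combination of $k\ge k_0$ points of $\mathcal P$, then some convex combination $\mu^*$ of at most $0.99k$ of these points satisfies*

$$|f(\mu)-f(\mu^*)|\le4\sigma_r(f)+8k^{-1/8},\qquad r=\lceil k^{1/8}\rceil.$$

*Proof.* Write $\mu=\sum_ip_i\mu^i$ and $u=k^{-1/8}$. At least $\lfloor k/2\rfloor$ of the $p_i$ are at most $2/k$. Hence there are $l=\lfloor k/4\rfloor$ disjoint pairs $(i_j,i_j')$ with $p_{i_j}\le p_{i'_j}\le2/k$. For $\xi\in[-1,1]^l$, put

$$U(\xi)=\sum_j\xi_jp_{i_j}(\mu^{i'_j}-\mu^{i_j}).$$

Then $\mu+U(\xi)$ is a convex combination of the $\mu^i$, and it omits $\mu^{i_j}$ if $\xi_j=1$.

Let $H=\{n:w_n>k^{-1/2}\}$. Choose $\xi,\xi'\in\{\pm1\}^l$ and $A\subseteq H^c$ uniformly and independently, and set

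$$\zeta=\frac{\xi'-\xi}2,\qquad\mu^*=\mu+U(\zeta),\qquad\alpha=\mu+U(\xi),\qquad\alpha'=\mu+U(\xi').$$

Let $\nu$ equal $\mu^*$ on $H$ and $\mu-U(\xi)$ outside $H$. Put $Y=f(\mu^*_H,\mu_{H^c})$. For fixed signs, the means over $A$ of $f(\alpha'_A,\nu_{A^c})$ and $f(\alpha_A,\nu_{A^c})$ are $f(\mu^*)$ and $Y$. By Lemma 2,

$$|f(\alpha'_A,\nu_{A^c})-f(\mu^*)|\le u,\qquad|f(\alpha_A,\nu_{A^c})-Y|\le u,\tag{8}$$

except with probability $4\exp(-2k^{1/4})$.

We claim that $|\mathbb EY-f(\mu)|\le4/\sqrt k$. Call each pair, and each unpaired index, a cell. Every cell has the same total coefficient in $\mu$ and in $\mu^*$. To sample a coordinate $n\in H$ from either tuple, first choose a cell, then an index $i$ in it, and then a point from $\mu_n^i$. Use the same cells in both experiments. Since the $\zeta_j$ are independent with mean zero, the two samples can be coupled to agree at every $n$ whose cell is not a pair chosen by another coordinate in $H$. For each $n$ the exception has probability at most $4|H|/k\le4/\sqrt k$. The claim now follows from (3).

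By (5), changing one $\zeta_j$ changes $Y$ by at most $4/k$. Lemma 2 thus gives

$$|Y-f(\mu)|\le u+4/\sqrt k,\tag{9}$$

except with probability $2\exp(-k^{3/4}/2)$. Moreover, $\Pr(\zeta_j=1)=1/4$. So $\mu^*$ omits at least $k/100$ points, except with probability exponentially small in $k$.

Finally, apply Lemma 5(a) with $\varepsilon=\max\{\sigma_r(f),u\}$. Given $A$, the points $\alpha$ and $\alpha'$ are independent and identically distributed. They have the same colour with probability at least

$$(u/5)^r=\exp(-O(k^{1/8}\ln k)).$$

For large $k$ this exceeds the sum of all the exceptional probabilities. Hence some outcome omits $k/100$ points and satisfies (8), (9) and $d_A(\alpha,\alpha')\le4\varepsilon$. For this outcome,

$$|f(\mu)-f(\mu^*)|\le4\varepsilon+3u+4/\sqrt k\le4\sigma_r(f)+8u.\qquad\square$$

For a positive nonincreasing sequence $\omega$, let

$$\mathcal B_\omega=\{f\in\mathcal B:\sigma_r(f)\le\omega(r)\text{ for all }r\ge1\}.$$

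We can now decide exactly when this class is dimension-free.

**Theorem 1.** *The class $\mathcal B_\omega$ is dimension-free for **SOPNN** if and only if*

$$\sum_{r=1}^\infty\frac{\omega(r)}r<\infty.\tag{10}$$

*The same condition is necessary and sufficient for **SPSNN**.*

*Proof. Sufficiency.*

Let $f\in\mathcal B_\omega$ and $0<\delta<1$. Choose $X$ so that $|f(\hat x)-f(x)|\le\delta$. We first cover $\mathcal P$ by a bounded number of convex sets on which $f$ is almost constant.

The function $e(k)=4\omega(\lceil k^{1/8}\rceil)+8k^{-1/8}$ is nonincreasing. Given $k_*\ge k_0$, apply Lemma 6 repeatedly until fewer than $k_*$ points remain. Whatever the initial length, the total change of $f$ is at most

$$\sum_{i\ge0}e(k_*\,0.99^{-i})\le e(k_*)+100\int_{k_*}^\infty\frac{e(k)}k\,dk.$$

By (10), we can choose $k_*=k_*(\omega,\delta)$ so that this is at most $\delta$.

Put $q=\lceil k_*/\delta\rceil$. By (5), rounding the remaining coefficients to multiples of $1/q$ changes $f$ by at most $\delta$. Thus every convex combination can be replaced by an average of $q$ of its points, with repetitions allowed, at a cost of $2\delta$.

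Since $\omega(r)\to0$, Lemma 5(b) applies with $L=1$, $t=1/q$ and $\varepsilon=\delta/(13q)$. Refine its colouring by Lemma 5(a), used with a larger rank for each cut $\{n\}$ with $n\in H$, so that $d_{\{n\}}\le\varepsilon/h$ within each class. The number $K$ of colours is bounded in terms of $\omega$ and $\delta$ alone. The right side of (6) is now at most $\delta/q$.

Let $\mathcal C_i$ be the convex hull of the $i$-th class, and let $c_i$ be the value of $f$ at a fixed member of that class. In an average of $q$ members, replace the members one at a time by the fixed one. This costs at most $\delta$ in total, and therefore

$$|f-c_i|\le3\delta\quad\text{on }\mathcal C_i.\tag{11}$$

If $c_i-c_j\ge7\delta$, then (5) and (11) show that $\mathcal C_i$ and $\mathcal C_j$ have $\|\cdot\|_w$-distance at least $\delta$. By the Hahn–Banach theorem, there is a linear functional $\ell_{ij}$ with $|\ell_{ij}|\le\|\cdot\|_w$ such that

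$$\ell_{ij}(\mu)-\ell_{ij}(\nu)\ge\delta\qquad(\mu\in\mathcal C_i,\ \nu\in\mathcal C_j).$$

After a constant is subtracted, $\ell_{ij}$ maps $\mathcal P$ into $[-1,1]$. There are at most $K^2$ such functionals. If all of them differ by less than $\delta$ at $\mu$ and $\nu$, then $|f(\mu)-f(\nu)|\le13\delta$. Lemma 4 gives $E_M(f)\le15\delta$ and $E^*_M(f)\le15\delta$, with $M$ depending only on $\omega$ and $\delta$.

*Necessity.*

Suppose that the series (10) diverges, and put $c=\min\{1,\omega(1)\}/4$. For each $R$ we construct an $f\in\mathcal B_\omega$ whose distance is at least $c/16$ from every function of rank at most $R$ across all the cuts $\{n\}$. Taking $R=M2^M$ then proves the assertion for both networks.

Let $0<a\le1$ be small, and put $a_j=\min\{a,\omega(2^{10j})\}$. This sequence is nonincreasing and has infinite sum. Choose $d$ with $1\le\sum_{j\le d}a_j\le2$. Identify a grid $X$ of $2^d$ points with $\{0,1\}^d$. For a nonnegative measure $p$ on $X$, let $p_v$ be the mass of the words beginning with $v$, and let $|p|$ be the total mass. Define

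$$\phi(s,t)=\frac{st}{s+t},\qquad G_j(p)=\sum_{|v|=j-1}\phi(p_{v0},p_{v1}),\qquad S(p)=-\sum_{|v|=d}p_v\ln\frac{p_v}{|p|},$$

extended by continuity where masses vanish.

Let $h_2$ be the binary entropy function. By the chain rule, $S=\sum_jS_j$, where $S_j(p)=\sum_{|v|=j-1}p_vh_2(p_{v0}/p_v)$. The function $h_2(s)-2s(1-s)$ is concave, vanishes at $0$ and $1$, and is largest at $1/2$. Consequently, for a probability vector $p$,

$$0\le G_j\le\tfrac14,\qquad\sum_jG_j\le\tfrac12S,\qquad\sum_j(\tfrac14-G_j)\le\tfrac12(d\ln2-S).\tag{12}$$

Both $G_j$ and $S_j-2G_j$ are concave and homogeneous of degree one, hence superadditive. If $|p|+|p'|=1$, the numbers $G_j(p+p')-G_j(p)-G_j(p')$ are therefore nonnegative, and

$$\sum_j\big[G_j(p+p')-G_j(p)-G_j(p')\big]\le\tfrac12\big[S(p+p')-S(p)-S(p')\big]\le\tfrac12\ln2.\tag{13}$$

The partial derivatives of $\phi$ lie in $[0,1]$. Let $\phi_j$ be its Bernstein polynomial on $[0,1]^2$, of degree $16^j$ in each variable. It has the same derivative bounds, and $|\phi_j-\phi|\le4^{-j}$. Put

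$$\Gamma(p)=\sum_{j=1}^da_j\sum_{|v|=j-1}\phi_j(p_{v0},p_{v1}),\qquad f_0(x)=\Gamma\Big(\frac1N\sum_n\hat x_n\Big),\qquad f=cf_0.$$

The $j$-th level of $\Gamma$ differs from $a_jG_j$ by at most $a_j2^{-j-1}$. Also $|\Gamma(p)-\Gamma(p')|\le2\|p-p'\|_1$. Hence $\|f_0\|\le1$, and $f$ satisfies (3) with $w_n=1/N$.

Across a cut $A$, the argument of $\Gamma$ splits as $p+p'$, with $p$ depending on $x_A$ and $p'$ on $x_{A^c}$. For $j\ge1$, the first $j$ levels have rank at most

$$\sum_{i\le j}2^{i-1}(16^i+1)^2\le2^{10j}-2.$$

For $j\ge0$, (13) shows that the remaining levels are within $a_{j+1}$ of $\sum_{j<i\le d}a_i(G_i(p)+G_i(p'))$, which has rank at most two. Thus

$$\sigma_r(f_0)\le a_{j+1}\le\omega(r)\qquad\text{for }\max\{2,2^{10j}\}\le r<2^{10(j+1)}.$$

Since also $\sigma_1(f)\le c\le\omega(1)$, we have $f\in\mathcal B_\omega$ for every $N$.

Let $F$ have rank at most $R$ across each $\{n\}$. Then there are maps $u_n:X\to\mathbb R^R$ such that $F(\mu)$ depends on $\mu_n$ only through the mean of $u_n$. Take $k=k(R)$ from Lemma 3, and apply that lemma to the images of the uniform distribution on $X$. By averaging, there is a set $T\subseteq X$ with $|T|\le k$ such that, for at least $0.99N$ indices $n$, the set $u_n(T)$ meets every closed half-space of measure at least $1/2$.

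For each such $n$, we claim that $u_n$ has the same mean under some distribution $\mu'_n$ on $T$ and some distribution $\mu_n$ whose masses are at most $2^{1-d}$. Otherwise, a linear functional $\psi$ would separate the two compact convex sets of means, being strictly smaller on the first. Let $b$ be the mean of $\psi\circ u_n$ over the half of $X$ where it is smallest. Then $\{\psi\ge b\}$ would have measure at least $1/2$ and miss $u_n(T)$, a contradiction.

For the other indices, let $\mu_n$ and $\mu'_n$ both be uniform. Changing one coordinate at a time gives $F(\mu)=F(\mu')$.

Put $p=N^{-1}\sum_n\mu_n$ and $p'=N^{-1}\sum_n\mu'_n$. Then $S(p)\ge(d-1)\ln2$, while $p'$ is within $\ell_1$-distance $0.02$ of a distribution on $T$. It follows from (12) that

$$\Gamma(p)\ge\tfrac14-a,\qquad\Gamma(p')\le0.04+\tfrac a2(1+\ln k).$$

The empirical distribution of independent $x_1,\dots,x_N\in X$ has expected $\ell_1$-distance at most $\sqrt{2^d/N}$ from its mean. Therefore

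$$f_0(\mu)-f_0(\mu')\ge0.21-\tfrac a2(3+\ln k)-4\sqrt{2^d/N}.$$

Choose first $a$ and then $N$ so that the right side is at least $1/8$. Then $\|f_0-F\|\ge1/16$ for every such $F$, as required. □

*Remark 1.* The decay $\sigma_r\le(\log(r+1))^{-1-\delta}$ suffices for every $\delta>0$, whereas $\sigma_r\le(\log(r+1))^{-1}$ does not. In particular, the converse of (2) is false on $\mathcal B$ without a rate.

*Remark 2.* Hypothesis (3) cannot simply be omitted. The function $f=\cos2\pi(x_1+\dots+x_N)$ has $\sigma_2(f)=0$, but $E_M(f)=1$ for all $M<N$. To see this, consider the factor $f_{mm}$ of the $m$-th product. If it has a zero, fix $x_m$ there. If not, it is annihilated by a functional $\lambda\delta_0-(1-\lambda)\delta_{1/2}$ with $0\le\lambda\le1$, which we apply in the variable $x_m$. These $M$ functionals of norm one annihilate the network and turn $f$ into another cosine of norm one.

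## 3 Approximation Capability for Equicontinuous Families

**Lemma 7.** ([22]) *If $Q\ge P$, then $Q$ polynomials of degree at most $D$ in $P$ real variables realize at most $(4eDQ/P)^P$ patterns of nonzero signs.*

For equicontinuous families, no rate of decay is needed.

**Theorem 2.** *A family $\mathcal F\subseteq\mathcal L_\rho$ is dimension-free for **SOPNN** if and only if*

$$\lim_{r\to\infty}\ \sup_{f\in\mathcal F}\sigma_r(f)=0.\tag{14}$$

*The same holds for **SPSNN**. Moreover, there is an absolute constant $C$ with the following property. If $\rho(t)=\sqrt t$, $f\in\mathcal L_\rho$, $0<\varepsilon\le1/2$ and $\sigma_r(f)\le\varepsilon$, then*

$$\max\{E_M(f),E^*_M(f)\}\le C\varepsilon\ln(1/\varepsilon)\quad\text{for some }M\le\exp(r\varepsilon^{-C}).\tag{15}$$

*Proof. Sufficiency.*

Let $f\in\mathcal L_\rho$ and $\sigma_r(f)\le\varepsilon\le1/2$. Choose $L\ge1$ so that $\rho(t)\le\varepsilon+Lt$ on $[0,1]$. We shall prove that, for every $m=2^b\ge2$,

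$$\max\{E_M(f),E^*_M(f)\}\le\Delta+8\varepsilon,\qquad\Delta=52b\varepsilon+\rho\big(\sqrt{2/m}\big),\tag{16}$$

with $\ln M\le r(mL/\varepsilon)^{C_1}$ and $C_1$ absolute. Under (14), the error is made small by choosing $m$, then $\varepsilon$, and then $r$. To obtain (15), take $L=1/\varepsilon$ and $m$ between $\varepsilon^{-4}$ and $2\varepsilon^{-4}$.

Choose $X$ so that $|f(\hat x)-f(x)|\le\varepsilon$. The function

$$\tilde f(x)=\inf_y\Big[f(y)+L\sum_nw_n|x_n-y_n|\Big]$$

satisfies $f-\varepsilon\le\tilde f\le f$ and $\|\tilde f\|\le1$. It is $Lw_n$-Lipschitz in $x_n$, and $\sigma_r(\tilde f)\le2\varepsilon$. Apply Lemma 5(b) to $\tilde f$, with $t=1/2$ and accuracy $2\varepsilon$.

Let $F_{\mu_n}$ be the distribution function of $\mu_n$. Monotone coupling shows that $d_{\{n\}}(\mu,\mu')$, computed for $\tilde f$, is at most $Lw_n\|F_{\mu_n}-F_{\mu'_n}\|_{L^1}$. Put $q=\lceil2L/\varepsilon\rceil$, and refine the colouring by recording the integers $\lfloor qF_{\mu_n}(i/q)\rfloor$ for $n\in H$ and $0\le i\le q$. Within a class, these $L^1$-distances are at most $2/q$, so the sum in (6) is at most $\varepsilon$. The number $K$ of colours satisfies $\ln K\le r(L/\varepsilon)^{C_2}$, with $C_2$ absolute. Taking $\nu=\mu$ in (6) and returning to $f$, we obtain

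$$\Big|f(\mu)-f\Big(\frac{\mu+\mu'}2\Big)\Big|\le26\varepsilon\quad\text{for equally coloured }\mu,\mu'.\tag{17}$$

Next we find a few linear statistics that determine $f$. Define the affine map $z(\mu)=(\sqrt{w_n}F_{\mu_n})_n$ into the Hilbert space $\bigoplus_nL^2[0,1]$. Its values and their differences have norms at most one. By monotone coupling and the inequalities of Jensen and Cauchy–Schwarz,

$$|f(\mu)-f(\nu)|\le\rho(\|z(\mu)-z(\nu)\|).\tag{18}$$

Consider a collection of pairs $(\mu^i,\nu^i)$ with $f(\mu^i)-f(\nu^i)>\Delta$, whose vectors $v_i=z(\mu^i)-z(\nu^i)$ satisfy $|\langle v_i,v_j\rangle|<1/m$ for $i\ne j$. We claim that it has fewer than $J=mK^2$ members.

Suppose that it has at least $J$ members. Match pairs that have the same two colours, and replace each matched couple by its average. From $n$ pairs this produces at least $(n-K^2)/2$ pairs. After $b$ rounds, at least $(J+K^2)/m-K^2>0$ pairs remain. A remaining pair $(\mu,\nu)$ is the average of $m$ distinct original pairs, so $\|z(\mu)-z(\nu)\|^2\le2/m$. On the other hand, (17) gives

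$$f(\mu)-f(\nu)>\Delta-52b\varepsilon=\rho\big(\sqrt{2/m}\big).$$

This contradicts (18) and proves the claim.

Take a maximal collection. If $|\langle v_i,z(\mu)-z(\nu)\rangle|<1/m$ for all $i$, maximality implies $|f(\mu)-f(\nu)|\le\Delta$. Let $V$ be the span of the $v_i$, and let $y(\mu)$ be the orthogonal projection of $z(\mu)$ onto $V$. Lemma 4(a) provides $\Psi:V\to[-1,1]$ with

$$|f(\mu)-\Psi(y(\mu))|\le\Delta,\qquad|\Psi(y)-\Psi(y')|\le2m\max_i|\langle v_i,y-y'\rangle|.$$

Lemma 4(b) would now give a size exponential in $J$. We obtain a polynomial size by Gaussian smoothing.

Let $Z,Z'$ be independent standard Gaussian vectors in $V$, and put $\tau=\varepsilon/(2m\sqrt{2\ln2J})$. Since $\mathbb E\max_i|\langle v_i,Z\rangle|\le\sqrt{2\ln2J}$, the value $\Psi(y)$ is within $\varepsilon$ of

$$\mathbb E\Psi(y+\tau Z)=\mathbb E\Big[\Psi(\tau Z)\,e^{\langle Z,y\rangle/\tau}\cos\big(\langle Z',y\rangle/\tau\big)\Big].\tag{19}$$

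Here we have shifted the Gaussian density and used $\mathbb E\cos(\langle Z',y\rangle/\tau)=e^{-\|y\|^2/(2\tau^2)}$.

Let $\|y\|\le1$, and set

$$\Lambda=e^{2/\tau^2}/\varepsilon,\qquad R^2=2J\Lambda/\varepsilon,\qquad B=2\Lambda R/\tau.$$

Replace the exponential in (19) by its minimum with $\Lambda$. This costs at most $\mathbb Ee^{2\langle Z,y\rangle/\tau}/\Lambda\le\varepsilon$. Then set the integrand to zero when $\|Z\|>R$ or $\|Z'\|>R$. By Markov's inequality, this costs at most another $\varepsilon$.

The resulting integrand is bounded by $\Lambda$. It is a $B$-Lipschitz function of the two numbers $\langle Z,y\rangle/R$ and $\langle Z',y\rangle/R$, which lie in $[-1,1]$ unless the integrand is identically zero. The unit ball of $V$ has an $(\varepsilon/B)$-net of at most $(3B/\varepsilon)^J$ points. By Lemma 2 and a union bound, some average of

$$T=O\big(J\Lambda^2\varepsilon^{-2}\ln(3B/\varepsilon)\big)$$

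samples is within $3\varepsilon$ of the expectation throughout the ball.

Apply Lemma 4(b) to each sample, with two statistics and $D=\lceil(2B/\varepsilon)^2\rceil$. We obtain networks with $M=T(D+1)^2$ products and total error at most $\Delta+8\varepsilon$. Finally, $\ln M=O(m^2\varepsilon^{-2}\ln2J)$, which proves (16).

*Necessity.*

This follows from (2). □

The next theorem shows that $\ln M$ must grow linearly with $r$ in (15).

**Theorem 3.** *Let $\rho(t)=\sqrt t$ and $0<\varepsilon\le1/2$. There is a $c>0$ such that, for all sufficiently large $r$, some $f\in\mathcal L_\rho$ of at most $r$ variables satisfies $\sigma_r(f)\le\varepsilon$ and*

$$\min\{E_M(f),E^*_M(f)\}\ge1/8\quad\text{for all }M\le e^{cr}.$$

*Proof.* Put $\eta=\varepsilon/100$, $\gamma=\eta^5/4$ and $N=\lfloor\eta(r-2)/2\rfloor$. For large $N$, random selection and Lemma 2 give a set $\mathcal D\subseteq\{\pm N^{-1/2}\}^N$ with $|\mathcal D|\ge e^{\gamma^2N/5}$ and $|\langle a,a'\rangle|\le\gamma$ for distinct members. For signs $c_a$ to be chosen, let

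$$f(x)=\sum_{a\in\mathcal D}c_a\varphi(\langle a,z\rangle),\qquad z_n=\frac{2x_n-1}{\sqrt N},\qquad\varphi(s)=\tfrac12\max\{s-\tfrac34,0\}.$$

Since $\|z\|\le1$ and $\|a+a'\|^2\le2+2\gamma$, at most one $a$ has $\langle a,z\rangle>3/4-2\eta$. Thus $f$ is $1/2$-Lipschitz in $z$ for the Euclidean norm, and $f\in\mathcal L_\rho$ with $w_n=1/N$. At the vertex $z=a$, its value is $c_a/8$.

Fix a cut, and split $\langle a,z\rangle$ into the contributions of its two sides. Round them toward zero to multiples $s_a,t_a$ of $\eta$. Then $f$ is within $\eta$ of $\sum_ac_a\varphi(s_a+t_a)$.

If $k$ of the $s_a$ are nonzero, summing the corresponding vectors with suitable signs gives $k\eta\le\sqrt{k+k^2\gamma}$. Hence $k\le2/\eta^2$, and the same holds for the $t_a$. The function $\psi(s,t)=\varphi(s+t)-\varphi(s)-\varphi(t)$ vanishes when $st=0$ and is bounded by one on $[-1,1]^2$. Therefore $\sum_ac_a\psi(s_a,t_a)$ is within $\gamma(2/\eta^2)^2=\eta$ of

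$$\sum_{a,a'}c_a\langle a,a'\rangle\psi(s_a,t_{a'})=\sum_{s\ne0}\Big\langle\sum_{a:\,s_a=s}c_aa,\ \sum_{a'}\psi(s,t_{a'})a'\Big\rangle .$$

Here $s$ takes at most $2/\eta$ values, so this function has rank at most $2N/\eta$. The terms $\varphi(s_a)$ and $\varphi(t_a)$ add rank at most two. Thus $\sigma_r(f)\le2\eta\le\varepsilon$ for every choice of signs.

On $\{0,1\}^N$, each univariate function is specified by two numbers. The value of either network at a vertex is therefore a polynomial of degree at most $N+M$ in at most $2NM^2$ parameters. Take $M=\lfloor|\mathcal D|^{1/3}\rfloor$. For large $N$, Lemma 7 shows that the two networks together realize fewer than $2^{|\mathcal D|}$ sign patterns on $\mathcal D$. Choose $(c_a)$ to be a missing pattern. Every network then has error at least $1/8$ at some vertex. □

*Remark 3.* The proof of Theorem 2 uses no information about an approximant beyond its ranks across cuts. Hence any architecture with bounded ranks across all cuts, however deep it is and however large its weights are, has no dimension-free advantage over **SOPNN** on $\mathcal L_\rho$.

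## 4 Conclusion

We have determined, for two classes of targets, when sum-of-product and sigma-pi-sigma networks approximate uniformly with a number of product units independent of the dimension. For functions of bounded total oscillation, a bound $\sigma_r\le\omega(r)$ guarantees this exactly when $\sum_r\omega(r)/r$ converges. For equicontinuous families, it holds exactly when $\sigma_r\to0$ uniformly. In the Lipschitz case the necessary size is $\exp(\Theta(r))$ at each fixed small accuracy. The answers are the same for both networks and for all continuous non-polynomial activation functions.

Two questions remain open. We do not know whether the logarithm in (15) is needed. Nor do we know whether (10) suffices for all bounded continuous functions when complex weights are allowed, which would remove the obstruction in Remark 2.

## References

1. Bao, Z., Helsen, J., Nguyen, T.: Fully Tolerant Product State Testing and Closest Product State Learning. arXiv:2610.01979 (2026)
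2. Barron, A.R.: Universal Approximation Bounds for Superpositions of a Sigmoidal Function. IEEE Transactions on Information Theory **39** (1993) 930-945
3. Bazarkhanov, D., Temlyakov, V.: Nonlinear Tensor Product Approximation of Functions. Journal of Complexity **31** (2015) 867-884
4. Beck, J.: Roth's Estimate of the Discrepancy of Integer Sequences Is Nearly Sharp. Combinatorica **1** (1981) 319-325
5. Beckey, J., Jeronimo, F.G., Wu, P.: An Optimal Analysis of the Product Test. arXiv:2607.21477 (2026)
6. Beylkin, G., Mohlenkamp, M.J.: Algorithms for Numerical Analysis in High Dimensions. SIAM Journal on Scientific Computing **26** (2005) 2133-2159
7. Draisma, J., Kushilevitz, E., Weinreb, E.: Partition Arguments in Multiparty Communication Complexity. Theoretical Computer Science **412** (2011) 2611-2622
8. Harrow, A.W., Montanaro, A.: Testing Product States, Quantum Merlin-Arthur Games and Tensor Optimization. Journal of the ACM **60** (2013) Article 3
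9. Kalton, N.J., Roberts, J.W.: Uniformly Exhaustive Submeasures and Nearly Additive Set Functions. Transactions of the American Mathematical Society **278** (1983) 803-816
10. Karam, T.: The Interplay between Bounded Ranks of Tensors Arising from Partitions. arXiv:2310.11356 (2023)
11. Leshno, M., Lin, V.Y., Pinkus, A., Schocken, S.: Multilayer Feedforward Networks with a Nonpolynomial Activation Function Can Approximate Any Function. Neural Networks **6** (1993) 861-867
12. Li, C.K.: A Sigma-Pi-Sigma Neural Network (SPSNN). Neural Processing Letters **17** (2003) 1-19
13. Li, Y., Nguyen, H.L., Woodruff, D.P.: Turnstile Streaming Algorithms Might as Well Be Linear Sketches. Proceedings of the 46th ACM Symposium on Theory of Computing (2014) 174-183
14. Lin, C.S., Li, C.K.: A Sum-of-Product Neural Network (SOPNN). Neurocomputing **30** (2000) 273-291
15. Long, J., Wu, W., Nan, D.: Uniform Approximation Capabilities of Sum-of-Product and Sigma-Pi-Sigma Neural Networks. ISNN 2007, Part I, LNCS **4491** (2007) 1110-1116
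16. McDiarmid, C.: On the Method of Bounded Differences. Surveys in Combinatorics, London Mathematical Society Lecture Note Series **141** (1989) 148-188
17. Oseledets, I.V.: Tensor-Train Decomposition. SIAM Journal on Scientific Computing **33** (2011) 2295-2317
18. Ribe, M.: Examples for the Nonlocally Convex Three Space Problem. Proceedings of the American Mathematical Society **73** (1979) 351-355
19. Roberts, J.W.: A Compact Convex Set with No Extreme Points. Studia Mathematica **60** (1977) 255-266
20. Vapnik, V.N., Chervonenkis, A.Ya.: On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities. Theory of Probability and Its Applications **16** (1971) 264-280
21. Vidmar, M.: Fock Structure of Complete Boolean Algebras of Type I Factors and of Unital Factorizations. arXiv:2302.11804 (2023)
22. Warren, H.E.: Lower Bounds for Approximation by Nonlinear Manifolds. Transactions of the American Mathematical Society **133** (1968) 167-178
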